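# Snowflaked Magnitude Distance: Sharp Thresholds for the Metric Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many uses of a distance between datasets require it to be a metric. The magnitude distance of Torkamani, Gouk and Sarkar is not one: it can violate the triangle inequality, and it can vanish on distinct datasets. We ask for which exponents $\alpha$ replacing $|x-y|$ by $|x-y|^\alpha$ removes these defects, at every scale, on all $n$-point subsets of $\mathbb R^D$. We prove that both defects disappear at the same exponent, as do negative magnitude weights. At or below it, the distance is an $\ell_1$ metric and its normalized version is a Jaccard distance. We compute the critical exponent exactly when $D\ge n-2$, where it is asymptotic to $2/(n\log 2)$. It has order $1/n$ for every $D\ge3$. The plane is exceptional: there it is $(8+o(1))(\log n)/n$.

## 1. Introduction

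This paper determines how far the Euclidean distance must be snowflaked before the *magnitude distance* becomes a metric. Torkamani et al. (2026) introduced this distance to compare finite sets $X,Y\subset\mathbb R^D$ through the magnitudes of $X$, $Y$ and $X\cup Y$ at a scale $t$. They used a sum over several scales to train generative models.

Their analysis meets three obstacles. The triangle inequality holds on the line but not in general. Distance zero implies only that two sets are *magnitude-equivalent*, meaning that their weightings have the same support. Their bound for outlier robustness assumes nonnegative weights. Weights become positive at large scales, but the required scale depends on the data, and their training procedure starts at small scales.

We therefore leave the scale free and change the ground metric to its *snowflake* $|x-y|^\alpha$, with $0<\alpha\le1$. This keeps the topology, the Euclidean symmetries and the order of pairwise distances. It also keeps the property that changing $t$ amounts to dilating the data. We seek the largest exponent that works for all $n$-point sets and all scales at once.

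Our contributions are as follows.

- In Section 4, we define the snowflaked distance and its critical exponent $\alpha_D(n)$.
- In Section 5.1, Theorem 5.1 shows that the three obstacles have one common threshold. It is the largest $\alpha$ for which every weighted sum of the functions $|x-z|^\alpha$ over $n-1$ data points is minimized at a data point.
- In Section 5.2, Theorem 5.2 gives this threshold exactly for $D\ge n-2$, and asymptotically within a factor $1.8$ for every fixed $D\ge3$.
- In Section 5.3, Theorem 5.3 gives its sharp asymptotics in the plane.
- In Sections 5.4 and 6, we derive consequences for outliers and multi-scale losses.

## 2. Related Work

### 2.1 Magnitude of Metric Spaces

Leinster (2013) showed that a finite metric space has a positive weighting at sufficiently large scales. Andreeva et al. (2025) proved that magnitude is submodular on the line and gave counterexamples in high dimensions. Torkamani et al. (2026) observed that submodularity is equivalent to the triangle inequality for their distance.

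The closest positive result we know beyond the line is due to Devriendt (2025). It gives submodularity of $-1/\mathrm{Mag}$ on "strongly positive definite" spaces, which include each finite space at sufficiently large scales. Our conditions concern magnitude itself, and are uniform in both the data and the scale. We also use the small-scale limit of the weighting, which is the *microscopic weighting* of Roff and Willerton (2026).

### 2.2 Resistance Metrics and Potential Matrices

The sign conditions in Appendix A describe resistance metrics with nonnegative resistance curvature (Devriendt and Lambiotte, 2022). Devriendt (2024) relates this class to submodularity of a resistance capacity and shows that it is preserved by an inversion operation. Our use of inversion is a finite form of the Kelvin transform (Landkof, 1972).

To pass from small scales to all scales, we adapt the convexity argument for Hadamard functions of inverse M-matrices (Chen, 2007; Dellacherie et al., 2014). Representing a capacity as a hitting measure is classical (Choquet, 1954). We prove the versions of these tools that we need.

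### 2.3 Snowflakes and Generalized Medians

Deza and Maehara (1990) studied the analogous question of which snowflakes make every $n$-point metric Euclidean. Minimizing a weighted sum of powers of distances is the generalized Weber problem (Cooper, 1968). Requiring a minimizer among the data points is a version of Frostman's maximum principle for measures with a bounded number of atoms. We are not aware of earlier determinations of the thresholds found here. The planar proof uses the logarithmic test-function method of Moser (1961).

## 3. Preliminaries

Datasets are finite and nonempty. We write $\#X$ for cardinality, $|x|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Logarithms are natural.

For $0<\alpha\le1$, $t>0$ and $X\subset\mathbb R^D$, put
$$\Omega_X=\big(|x-y|^\alpha\big)_{x,y\in X},\qquad \zeta_X=\big(e^{-t|x-y|^\alpha}\big)_{x,y\in X}.$$
We use two classical facts (Schoenberg, 1937, 1938). The matrix $\zeta_X$ is positive definite, and $f^\top\Omega_Xf<0$ whenever $f\ne0$ and $\mathbf 1^\top f=0$.

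**Definition 3.1 (Magnitude).** The weighting and magnitude of $X$ at scale $t$ and exponent $\alpha$ are
$$w_X=\zeta_X^{-1}\mathbf 1,\qquad \mathrm{Mag}_X(t)=\mathbf 1^\top w_X.$$

## 4. Snowflaked Magnitude Distance

**Definition 4.1 (Snowflaked Magnitude Distance).** For datasets $X,Y\subset\mathbb R^D$, let
$$d^{t,\alpha}_{Mag}(X,Y)=2\,\mathrm{Mag}_{X\cup Y}(t)-\mathrm{Mag}_X(t)-\mathrm{Mag}_Y(t),\qquad \tilde d^{t,\alpha}_{Mag}(X,Y)=\frac{d^{t,\alpha}_{Mag}(X,Y)}{\mathrm{Mag}_{X\cup Y}(t)}.$$

The case $\alpha=1$ gives the two distances of Torkamani et al. (2026).

**Definition 4.2 (Critical Exponent).** Let $n\ge3$. An exponent $\alpha\in(0,1]$ is *admissible* for $(n,D)$ if $d^{t,\alpha}_{Mag}$ is a metric on the nonempty subsets of $V$, for every $V\subset\mathbb R^D$ with $\#V\le n$ and every $t>0$. The *critical exponent* $\alpha_D(n)$ is the supremum of the admissible exponents.

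## 5. Properties

### 5.1 Metric Axioms

Our first result replaces the metric axioms by a condition that involves no scale and no matrix inversion.

**Theorem 5.1.** *Fix $n\ge3$, $D\ge1$ and $0<\alpha\le1$. The following are equivalent, where (1)–(5) are required for every $V\subset\mathbb R^D$ with $\#V\le n$ and every $t>0$.*

1. **Triangle inequality:** *$d^{t,\alpha}_{Mag}$ satisfies it on the nonempty subsets of $V$.*
2. **Normalized triangle inequality:** *so does $\tilde d^{t,\alpha}_{Mag}$.*
3. **Identity of indiscernibles:** *$d^{t,\alpha}_{Mag}(X,Y)\neq0$ for distinct nonempty $X,Y\subset V$.*
4. **Nonnegative weights:** *$w_V\ge0$.*
5. **Coverage:** *there are sets $S_x$, $x\in V$, in a finite measure space with measure $\nu$, such that $S_X=\bigcup_{x\in X}S_x$ satisfies $\nu(S_X)=\mathrm{Mag}_X(t)$ for all nonempty $X\subset V$, and $\nu(S_x\setminus S_{V\setminus\{x\}})>0$ for all $x$.*
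6. **Median property:** *for every $X\subset\mathbb R^D$ with $\#X\le n-1$ and all $\mu_z\ge0$, the function*
$$u(x)=\sum_{z\in X}\mu_z|x-z|^\alpha$$
*attains its minimum over $\mathbb R^D$ at a point of $X$.*

*These conditions hold if and only if $\alpha\le\alpha_D(n)$.*

The proof is in Appendix A. Under (5),
$$d^{t,\alpha}_{Mag}(X,Y)=\nu(S_X\triangle S_Y),\qquad \tilde d^{t,\alpha}_{Mag}(X,Y)=\frac{\nu(S_X\triangle S_Y)}{\nu(S_X\cup S_Y)}. \tag{5.1}$$
The first is an $\ell_1$ distance. The second is a Jaccard distance, which satisfies the triangle inequality (Marczewski and Steinhaus, 1958).

On the line, $u$ is concave between consecutive data points and increases away from their convex hull. Hence (6) always holds there, and $\alpha_1(n)=1$.

### 5.2 The Threshold in High Dimensions

Let $I_D$ be the mean of $\log|\omega-\omega'|$ for independent uniform points on the unit sphere of $\mathbb R^D$. Then $I_3=\log2-\frac12$, and $I_D$ increases to $\frac12\log2$.

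**Theorem 5.2.** *For all $n\ge3$ and $D\ge1$,*
$$\alpha_D(n)\ \ge\ \alpha_*(n):=\frac{2\log\frac{n-1}{n-2}}{\log\frac{2(n-1)}{n-2}},$$
*with equality when $D\ge n-2$. For $D\ge3$, we also have $\alpha_D(n)\le 1/\big((n-2)I_D\big)$.*

The proof is in Appendix B. A regular simplex together with its centre is extremal.

For fixed $D\ge3$, every limit point of $n\,\alpha_D(n)$ thus lies between $2/\log2\approx2.89$ and $1/I_D<5.18$. These bounds meet as $D\to\infty$.

Small cases are also informative. For every $D\ge2$ we get $\alpha_D(4)=2\log(3/2)/\log3\approx0.738$. So the original magnitude distance already violates the triangle inequality among subsets of four points in the plane.

### 5.3 The Threshold in the Plane

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all large $n$,*
$$8\log n-C\sqrt{\log n}\ \le\ n\,\alpha_2(n)\ \le\ 8\log n+32\log\log n.$$

The proof is in Appendix C. Informally, $|x|^\alpha\approx1+\alpha\log|x|$, and the logarithmic kernel satisfies the maximum principle in the plane. A counterexample must therefore come from terms of order $\alpha^2$, amplified by a factor of about $1/\alpha$. Doing this across an annulus of logarithmic width $T$ takes about $(\log(1/\alpha)+2T)^2/(\alpha T)$ points. The minimum over $T$ is $8\log(1/\alpha)/\alpha$.

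### 5.4 Robustness to Outliers

**Corollary 5.4.** *Let $\alpha\le\alpha_D(n)$ and $\#(X\cup Y\cup Y')\le n$. At every scale, $\tilde d^{t,\alpha}_{Mag}(X,Y)\le1$ and*
$$\big|d^{t,\alpha}_{Mag}(X,Y)-d^{t,\alpha}_{Mag}(X,Y')\big|\le d^{t,\alpha}_{Mag}(Y,Y')\le\#(Y\triangle Y').$$

This follows from (5.1), since $\nu(S_x)=1$ and $S_Y\triangle S_{Y'}\subset S_{Y\triangle Y'}$. Each inserted or deleted point changes the distance by at most one, wherever it lies.

## 6. Application: Multi-Scale Losses on Batches

The MagGN loss of Torkamani et al. (2026) is a sum of normalized magnitude distances over a list of scales. Consider batches of at most $b\ge3$ points.

Three batches contain at most $3b$ points. So if $\alpha\le\alpha_*(3b)$, the snowflaked loss is a metric on batches, in every dimension and for every list of scales. If $\alpha>\alpha_D(b)$, then at some scale two distinct batches have distance zero.

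The largest exponent that is safe for every list of scales therefore has order $1/b$ when $D\ge3$, and order $(\log b)/b$ when $D=2$.

## 7. Conclusion

The metric axioms for magnitude distance, imposed at all scales, are governed by a single extremal problem about generalized medians. Its answer has different orders on the line, in the plane and in higher dimensions.

The repair has a cost. A small exponent compresses the differences between pairwise distances, and our upper bounds show that this cannot be avoided within the snowflake family. We have not tested its effect on training. We also leave open the sharp asymptotic constant for fixed $D\ge3$.

## A. Proofs: Metric Axioms

Since $\Omega=\Omega_V$ is negative definite on $\mathbf 1^\perp$, the following bordered matrix is invertible:
$$B_V=\begin{pmatrix}\Omega&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix},\qquad B_V^{-1}=:\begin{pmatrix}-L&p\\ p^\top&-m\end{pmatrix}.$$
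We add the subscript $V$ to $p$ and $m$ when needed. Multiplying out gives
$$L\mathbf 1=0,\qquad L\Omega=p\mathbf 1^\top-I,\qquad \Omega p=m\mathbf 1,\qquad \mathbf 1^\top p=1. \tag{A.1}$$
Transposing the second identity shows that $\ker L=\mathbb R\mathbf 1$. Also $L=-L\Omega L$, so $L$ is positive semidefinite.

Put $c_{xy}=-L_{xy}$ for $x\ne y$, so that $(Lf)(x)=\sum_{y\ne x}c_{xy}(f(x)-f(y))$. We consider two statements:

- $(P_j)$: $p\ge0$ for every $j$-point subset of $\mathbb R^D$.
- $(C_j)$: $c\ge0$ for every $j$-point subset of $\mathbb R^D$.

We will also use block inversion. For nonempty $X\subsetneq V$, let $S$ be the Schur complement of $\zeta_X$ in $\zeta_V$. For $x\in V\setminus X$, put $r_x=1-\sum_{z\in X}\zeta_V(x,z)w_X(z)$. Then $S^{-1}$ is the $(V\setminus X)$-block of $\zeta_V^{-1}$, and
$$w_V|_{V\setminus X}=S^{-1}r,\qquad \mathrm{Mag}_V(t)-\mathrm{Mag}_X(t)=r^\top S^{-1}r. \tag{A.2}$$

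**Lemma A.1.** *As $t\to0$, we have $t\zeta_V^{-1}\to L$, $w_V\to p$ and $\mathrm{Mag}_V(t)\to1$.*

*Proof.* Write $\zeta_V=\mathbf 1\mathbf 1^\top-t\Omega_t$, so that $\Omega_t\to\Omega$. For small $t$, bordering $\Omega_t$ defines $L_t,p_t,m_t$, which converge to $L,p,m$. The identities (A.1) for $\Omega_t$ give
$$\zeta_V^{-1}=\frac{L_t}{t}+\frac{p_tp_t^\top}{1-tm_t},\qquad w_V=\frac{p_t}{1-tm_t}.\qquad\square$$

**Lemma A.2.** *For $j\ge2$, $(P_j)$ and $(C_j)$ are equivalent.*

*Proof.* Translate any chosen point of $V$ to $0$, and index the border of $B_V$ by $\infty$. Let $\iota(x)=x/|x|^2$, with $\iota$ exchanging $0$ and $\infty$. The set $V'=\iota(V\setminus\{0\})\cup\{0\}$ has the same size as $V$.

Since $|\iota x-\iota y|=|x-y|/(|x||y|)$, we have
$$B_{V'}(\iota x,\iota y)=\lambda_x\lambda_yB_V(x,y)\qquad(x,y\in V\cup\{\infty\}),$$
where $\lambda_0=\lambda_\infty=1$ and otherwise $\lambda_x=|x|^{-\alpha}$. Corresponding entries of the inverses therefore have the same sign. For $x\in V\setminus\{0\}$, this pairs $c_{x0}$ with $p_{V'}(\iota x)$, and pairs $p_V(x)$ with the coefficient $c_{\iota x,0}$ of $V'$. $\square$

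**Lemma A.3.** *Put $u_X(x)=\sum_{z\in X}p_X(z)|x-z|^\alpha$. For $x\notin X$, the numbers $p_{X\cup\{x\}}(x)$ and $u_X(x)-m_X$ have the same sign. The median property (6) is equivalent to $(P_j)$ holding for all $j\le n$.*

*Proof.* Let $V=X\cup\{x\}$ and $f=p_V-p_X$, extending $p_X$ by zero. Then $\mathbf 1^\top f=0$, and (A.1) gives
$$-f^\top\Omega_Vf=p_V(x)\,\big(u_X(x)-m_X\big).$$
The left side is positive unless $f=0$, in which case both factors vanish. This proves the first claim.

Assume (6), and let $\#X\le n-1$ with $p_X\ge0$. Since $u_X=m_X$ on $X$, we get $u_X\ge m_X$ everywhere. Hence $p_V(x)\ge0$, and $(P_j)$ follows by induction.

Conversely, assume $(P_j)$ for $j\le n$. Then $(C_j)$ holds too. For $u$ as in (6) and $x\notin X$, the identities (A.1) on $V$ give
$$\sum_{y\in X}c_{xy}\big(u(x)-u(y)\big)=p_V(x)\sum_{z\in X}\mu_z\ge0.$$
The $c_{xy}$ are nonnegative and not all zero. So $u(y)\le u(x)$ for some $y\in X$. $\square$

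**Lemma A.4.** *Suppose that $p\ge0$ and $c\ge0$ for $V$. Then for every $t>0$, the weighting $w_V$ is strictly positive and $\zeta_V^{-1}$ has nonpositive off-diagonal entries.*

*Proof.* We use the standard fact that a matrix with nonpositive off-diagonal entries and positive column sums has an entrywise nonnegative inverse. Assume $\#V\ge2$, and write $\zeta=\zeta_V$ and $w=w_V$.

For $x\ne y$, the inequality $1-e^{-s}\le s$ gives
$$(L\zeta)_{xy}=\sum_{z\ne x}c_{xz}(\zeta_{xy}-\zeta_{zy})\le-t\zeta_{xy}(L\Omega)_{xy}=-t\,p(x)\zeta_{xy}.$$
The term $z=y$ makes this strict if $c_{xy}>0$. Thus $A=(L+t\operatorname{diag}p)\zeta$ has nonpositive off-diagonal entries. Its column sums are the entries of $tp^\top\zeta$, which are positive. Since $Aw=tp$, we get $w\ge0$.

If $w(x)=0$, then $0\le tp(x)=\sum_{y\ne x}A_{xy}w(y)$. This forces $w(y)=0$ whenever $c_{xy}>0$. The graph of such pairs is connected, because $\ker L=\mathbb R\mathbf 1$. Then $w=0$, which is impossible. So $w>0$.

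Now fix $o\in V$, and put $W=V\setminus\{o\}$ and $\Gamma_{xy}=\Omega_{xo}+\Omega_{yo}-\Omega_{xy}$. Then $\Gamma_{oy}=0$ and $(L\Gamma)_{xy}=\delta_{xy}-\delta_{xo}$. Let $L_W$ be the $W$-block of $L$, and set
$$E=\big(e^{t\Gamma_{xy}}-1\big)_{x,y\in W},\qquad A'=L_WE.$$
For distinct $x,y\in W$, the same convexity inequality gives $A'_{xy}\le te^{t\Gamma_{xy}}(L\Gamma)_{xy}=0$. Column $y$ of $A'$ has sum
$$\sum_{x\in W}c_{ox}E_{xy}\ge t\sum_{x\in W}c_{ox}\Gamma_{xy}=-t(L\Gamma)_{oy}=t>0.$$
Since $L_W\mathbf 1\ge0$, the vector $\eta=(A')^{-1}L_W\mathbf 1$ is nonnegative, and it satisfies $E\eta=\mathbf 1$.

Put $f_y=\eta_y/\big((1+\mathbf 1^\top\eta)\zeta_{yo}\big)\ge0$. Using $\zeta_{xy}=\zeta_{xo}\zeta_{yo}e^{t\Gamma_{xy}}$, we obtain
$$\sum_{y\in W}\zeta_{xy}f_y=\zeta_{xo}\qquad(x\in W).$$
So column $o$ of $\zeta^{-1}$ is a multiple of the vector equal to $-f$ on $W$ and $1$ at $o$. The multiple is $(\zeta^{-1})_{oo}>0$. $\square$

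**Proof of Theorem 5.1.** By Lemmas A.2 and A.3, condition (6) is equivalent to $(P_j)$ for all $j\le n$, and also to $(C_j)$ for all $j\le n$.

*(6) implies (4) and (5).* Lemma A.4 gives (4). Put $Q=\zeta_V^{-1}$. Consider the Markov chain that moves from $x$ to $y\ne x$ with probability $-Q_{xy}/Q_{xx}$, and stops with probability $w_V(x)/Q_{xx}>0$. For $R\subset V$, define
$$\nu(\{R\})=\sum_{x\in V}w_V(x)\Pr\nolimits_x(\text{the set of visited points is }R),\qquad S_x=\{R:x\in R\}.$$

For $X\subset V$, extend $w_X$ by zero and put $h=\zeta_Vw_X$. Then $h=1$ on $X$ and $Qh=0$ off $X$. These equations have a unique solution, namely the probability of visiting $X$. Hence
$$\nu(S_X)=w_V^\top h=\mathbf 1^\top w_X=\mathrm{Mag}_X(t).$$
The set $R=\{x\}$ has mass $w_V(x)^2/Q_{xx}>0$ and belongs only to $S_x$.

*(5) implies (1), (2) and (3).* This follows from (5.1).

*(3) implies (4).* For $\#V\ge2$, formula (A.2) gives $d^{t,\alpha}_{Mag}(V,V\setminus\{x\})=w_V(x)^2/Q_{xx}$. So no weight vanishes at any scale. Weights are continuous in $t$ and tend to $1$ as $t\to\infty$, so they are positive.

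*(4) implies (6).* Lemma A.1 gives $(P_j)$ for all $j\le n$.

*Each of (1) and (2) implies (6).* We may assume $D\ge2$, since (6) always holds on the line. We prove $(P_j)$ by induction, the cases $j\le2$ being immediate.

Let $3\le j\le n$ and $\#X=j-2$. The function $u_X-m_X$ is real-analytic and unbounded on the connected set $\mathbb R^D\setminus X$, so its zero set is nowhere dense. Choose distinct $x,y$ outside $X$ and outside this zero set, and put $V=X\cup\{x,y\}$. By Lemma A.3 and $(P_{j-1})$, both $p_{X\cup\{x\}}(x)$ and $p_{X\cup\{y\}}(y)$ are positive.

Take $S$ and $r$ as in (A.2), and let $t\to0$. By Lemma A.1, $tS^{-1}$ tends to the $\{x,y\}$-block $\Lambda$ of $L$. This block is positive definite, so $S/t\to\Sigma=\Lambda^{-1}$. Since $r_x=S_{xx}\,w_{X\cup\{x\}}(x)$, and likewise for $y$, the vector $r/t$ has a limit $\bar r$ with positive entries.

Apply the triangle inequality to $X\cup\{x\}$ and $X\cup\{y\}$, with $X$ as the intermediate set, and divide by $t$. All magnitudes tend to $1$, so either version of the inequality yields
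$$\bar r^\top\Lambda\bar r\le\frac{\bar r_x^2}{\Sigma_{xx}}+\frac{\bar r_y^2}{\Sigma_{yy}}.$$
As $\Lambda_{xx}\ge1/\Sigma_{xx}$ and $\Lambda_{yy}\ge1/\Sigma_{yy}$, this forces $c_{xy}=-\Lambda_{xy}\ge0$. By continuity, the same holds for all distinct $x,y\notin X$. This is $(C_j)$, and Lemma A.2 gives $(P_j)$.

*The admissible exponents form the interval $(0,\alpha_D(n)]$.* We have shown that admissibility is equivalent to (6). After rescaling the weights, (6) says that
$$\min_{y\in X}\sum_{z\in X}a_z\left(\frac{|y-z|}{|x-z|}\right)^{\alpha}\le1$$
for all $X$ with $\#X\le n-1$, all $x\notin X$ and all probability vectors $a$. This condition is closed in $\alpha$. By Jensen's inequality, it passes to smaller exponents. Appendix B verifies it directly for $\alpha\le\alpha_*(n)$, so the interval is nonempty. $\square$

## B. Proofs: The Threshold in High Dimensions

**Lemma B.1.** *For $1\le q\le2$ and $s\in\mathbb R$, we have $(2\cosh(s/q))^q-2\cosh s\le2^q-2$.*

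*Proof.* The left side is even in $s$. For $s\ge0$, put $r=e^{-2s/q}$. The derivative in $s$ is
$$e^s\big[(1+r)^{q-1}(1-r)-(1-r^q)\big].$$
Bernoulli's inequality and weighted AM–GM give
$$(1+r)^{q-1}(1-r)\le1-(2-q)r-(q-1)r^2\le1-r^q.$$
So the maximum is at $s=0$. $\square$

**Proof of Theorem 5.2.** Put $k=n-1$, $\gamma=\alpha/2$, $q=1/(1-\gamma)$ and $\eta=2^{q-1}-1$.

*Lower bound.* Suppose that the median property fails. After a translation, $0\notin X$ and $u(y)>u(0)$ for all $y\in X$, where $\#X\le k$.

For $y,z\in X$, let $\vartheta$ be the angle between them, and put
$$s=\log\frac{|y|}{|z|},\qquad \xi=\frac{|y-z|^2}{|y||z|}=2\cosh s-2\cos\vartheta,\qquad f_z=\mu_z|z|^{\alpha-1}.$$
Multiply $u(y)-u(0)>0$ by $f_y/|y|$ and sum over $y$. The term indexed by $(y,z)$ is $f_yf_z(e^{-s/q}\xi^\gamma-e^{-s})$. Symmetrizing gives
$$0<\sum_{y,z}f_yf_zH_{yz},\qquad H_{yz}=\xi^\gamma\cosh(s/q)-\cosh s. \tag{B.1}$$

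Weighted AM–GM gives
$$\xi^\gamma\cosh(s/q)\le\frac\gamma2\,\xi+\frac{1-\gamma}2\big(2\cosh(s/q)\big)^q.$$
Together with Lemma B.1, this yields
$$H_{yz}\le-\gamma\cos\vartheta+(1-\gamma)\eta.$$
On the diagonal, $H_{yy}=-1$ is smaller than this bound by $(1-\gamma)(1+\eta)$. Since $f\ge0$, (B.1) and Cauchy–Schwarz give
$$\begin{aligned}0&<-\gamma\Big|\sum_yf_y\frac y{|y|}\Big|^2+(1-\gamma)\Big[\eta\Big(\sum_yf_y\Big)^2-(1+\eta)\sum_yf_y^2\Big]\\&\le(1-\gamma)\big((k-1)\eta-1\big)\sum_yf_y^2.\end{aligned}$$
Hence $2^{\alpha/(2-\alpha)}>k/(k-1)$, which is equivalent to $\alpha>\alpha_*(n)$.

*Equality for $D\ge n-2$.* Give unit weights to the $k$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{k-1}$. Then $u(0)=k$, while at each vertex
$$u(y)=(k-1)\left(\frac{2k}{k-1}\right)^{\alpha/2}.$$
This exceeds $k$ exactly when $\alpha>\alpha_*(n)$.

*Upper bound for $D\ge3$.* Choose $k$ points on the unit sphere that maximize the product of their pairwise distances, and give them unit weights. Each point $y$ maximizes $\sum_{z\ne y}\log|\cdot-z|$ over the sphere. Its value is therefore at least the spherical mean, which is $(k-1)I_D$. Using $e^s\ge1+s$, we get
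$$u(y)\ge(k-1)(1+\alpha I_D).$$
This exceeds $u(0)=k$ when $\alpha(k-1)I_D>1$.

Finally, symmetry gives $I_D=\frac12\log2+\frac14\mathbb E\log(1-\omega_1^2)$, where $\omega_1^2$ has the $\mathrm{Beta}(\frac12,\frac{D-1}2)$ distribution. This gives the stated value of $I_3$, the monotonicity and the limit. $\square$

## C. Proofs: The Threshold in the Plane

We identify $\mathbb R^2$ with $\mathbb C$. Throughout, $\alpha$ is sufficiently small, $\ell=\log(1/\alpha)$, and $C$ denotes absolute constants that may change from line to line.

**Proposition C.1.** *Let $u(x)=\sum_{z\in X}\mu_z|x-z|^\alpha$, with all $\mu_z>0$. If $u$ has a global minimizer outside $X$, then $\alpha\,\#X\ge8\ell-C\sqrt\ell$.*

*Proof.* Put $\lambda=\alpha\,\#X$. We may assume that $\lambda\le8\ell$ and that the minimizer is $0$.

The function $v=u-u(0)$ is nonnegative and subharmonic. It is smooth near $0$, where its value and gradient vanish. Hence $\sup_{x\ne0}v(x)/|x|^2$ is finite and positive. After a dilation and a rescaling of the weights, we may assume
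$$0\le v(x)\le|x|^2\ \text{ for all }x,\qquad v(x_0)\ge\tfrac18\ \text{ for some }x_0\text{ with }|x_0|=\tfrac12. \tag{C.1}$$

**Step 1: the weights.** For $z\in X$, the function $v_z=v-\mu_z|\cdot-z|^\alpha$ is subharmonic, and $v_z(z)=v(z)\ge0$. Averaging (C.1) over the circle $|x-z|=|z|$ gives
$$\mu_z|z|^\alpha\le2|z|^2. \tag{C.2}$$

**Step 2: the other points near $z$.** Let $U_z$ be the disc about $z$ of radius $\rho_z=|z|/2$, and put $\varepsilon_z(x)=(v_z(z)-v_z(x))_+$. We claim that
$$\int_{U_z}\frac{\varepsilon_z(x)}{|x-z|^2}\,dx\le C\lambda|z|^2. \tag{C.3}$$

Let $F$ be the sum of the terms $\mu_y|\cdot-y|^\alpha$ with $|y|>3|z|$. By (C.2), each has Hessian norm at most $8\alpha$ on $\{|x|\le3|z|/2\}$. Since $\nabla u(0)=0$, we also have
$$|\nabla F(0)|\le\sum_{|y|\le3|z|}\alpha\mu_y|y|^{\alpha-1}\le6\lambda|z|.$$
So $|\nabla F|\le18\lambda|z|$ on $U_z$, and $F$ contributes at most $C\lambda|z|^2$ to (C.3).

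For $y\ne z$ with $|y|\le3|z|$, put $r=|y-z|\le4|z|$. Then
$$\mu_y\big(r^\alpha-|x-y|^\alpha\big)_+\le\alpha\mu_yr^\alpha\log_+\frac r{|x-y|},$$
and $\mu_yr^\alpha\le C|z|^2$ by (C.2). By a similarity of the plane,
$$\int_{\mathbb C}\frac{\log_+(r/|x-y|)}{|x-z|^2}\,dx=\int_{|x-1|<1}\frac{\log(1/|x-1|)}{|x|^2}\,dx<\infty.$$
Each such $y$ contributes at most $C\alpha|z|^2$. Summing proves (C.3).

**Step 3: raising the cusps.** Put $\delta=1/\ell$ and $\beta=\alpha\ell$, so that $\delta\beta=\alpha$. Put $A_z=\mu_z\rho_z^\alpha$. For each $z$, replace the term $\mu_z|x-z|^\alpha$ inside $U_z$ by
$$A_z\Big(1-\delta+\delta\big(|x-z|/\rho_z\big)^\beta\Big).$$
By weighted AM–GM, this does not decrease the term. Its value and gradient on $\partial U_z$ are unchanged.

Call the resulting function $\tilde v$. It equals $v$ near $0$, and it satisfies
$$\tilde v\ge v\ge0\ \text{ everywhere},\qquad \tilde v\ge(1-\delta)A_z-\varepsilon_z\ \text{ on }U_z. \tag{C.4}$$
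It is continuous and belongs to $H^1_{\rm loc}\cap W^{2,1}_{\rm loc}$. Define the probability densities
$$\sigma_z(x)=\frac{\beta}{2\pi}\,\frac{(|x-z|/\rho_z)^\beta}{|x-z|^2}\,\mathbf 1_{U_z}(x).$$
Using $\Delta|x|^a=a^2|x|^{a-2}$, and (C.2) for each term outside its own disc, we obtain
$$0\le\Delta\tilde v\le2\pi\alpha\sum_zA_z\sigma_z+8\alpha\lambda.$$

Now set
$$\kappa=2-1/\ell,\qquad \tau=\alpha\ell^3,\qquad b(x)=\tau|x|^\kappa,\qquad W=\tilde v+b.$$
On $U_z\cap\{|x|<e\}$ we have $b\ge\tau|z|^2/(4e)$. There, (C.4) gives
$$\frac{(1-\delta)A_z}{W}\le1+\frac{C\varepsilon_z}{\tau|z|^2}.$$
Integrate against $\sigma_z$, apply (C.3), and use $\int_{|x|<e}|x|^{-\kappa}dx\le C\ell$. This gives
$$\frac1{2\pi}\int_{|x|<e}\frac{\Delta\tilde v}{W}\,dx\le\frac\lambda{1-\delta}\Big(1+\frac{C\beta\lambda}\tau\Big)+\frac{C\alpha\lambda\ell}\tau\le\lambda+C. \tag{C.5}$$
The last step uses $\lambda\le8\ell$, which implies $\beta\lambda/\tau\le8/\ell$.

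**Step 4: a logarithmic energy estimate.** Pass to the cylinder by writing $x=e^{s+i\vartheta}$. The integral in (C.5) is conformally invariant. From now on, derivatives and integrals are taken in $(s,\vartheta)$.

Put $g=\log(W/b)\ge0$. Since $W=\tau e^{\kappa s+g}$ and $\Delta b=\kappa^2b$,
$$\frac{\Delta\tilde v}W=\Delta g+|\nabla g|^2+2\kappa g_s+\kappa^2(1-e^{-g}).$$
As $s\to-\infty$, both $g$ and $\nabla g$ are $O(e^{s/\ell})$, because $\tilde v$ vanishes to second order at $0$.

Let $\phi=1$ for $s\le0$ and $\phi=(1-s)_+$ for $s\ge0$. Multiply the identity by $\phi^2$ and integrate by parts. On $0<s<1$, the resulting integrand is at least
$$\phi^2g_s^2+2\phi(1+\kappa\phi)g_s\ge-9.$$
Since $\Delta\tilde v\ge0$, (C.5) yields
$$\frac1{2\pi}\int_{s<0}\Big(|\nabla g|^2+2\kappa g_s+\kappa^2(1-e^{-g})\Big)\,ds\,d\vartheta\le\lambda+C. \tag{C.6}$$

Let $\bar g\ge0$ be the mean of $g$ on the circle $s=0$. The middle term of (C.6) contributes $2\kappa\bar g$. For the other two terms,
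$$g_s^2+\kappa^2(1-e^{-g})\ge2\kappa|g_s|\sqrt{1-e^{-g}}\ge2\kappa\,\partial_s\big(g+e^{-g}\big),$$
so together they contribute at least $2\kappa(\bar g-1)$. We conclude that
$$4\kappa\bar g\le\lambda+C,\qquad \int_{s<0}|\nabla g|^2\le C\ell. \tag{C.7}$$

**Step 5: the size of $\bar g$.** Consider the disc of radius $1/4$ about $x_0$. By subharmonicity and (C.1), the Euclidean mean of $v$ there is at least $1/8$, and $v\le1$ there. So $v\ge1/16$ on a set $E$ occupying at least $1/16$ of the disc. On $E$,
$$g\ge\log\frac1{16\tau}=\ell-3\log\ell-\log16.$$

The set $E$ lies in the fixed cylinder $-\log4<s<0$, and its measure is bounded below by an absolute constant. By (C.7) and the Poincaré inequality, the mean of $g$ on $E$ is within $C\sqrt\ell$ of its mean on this cylinder. The same holds for $\bar g$, by integrating $g_s$ and applying Cauchy–Schwarz.

Hence $\bar g\ge\ell-C\sqrt\ell$. Since $4\kappa=8-4/\ell$, (C.7) gives $\lambda\ge8\ell-C\sqrt\ell$. $\square$

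**Proposition C.2.** *There is a set $X\subset\mathbb C\setminus\{0\}$ with $\alpha\,\#X\le8\ell+32\log\ell+C$, and there are positive weights, such that $u(y)>u(0)$ for every $y\in X$.*

*Proof.* Put
$$h=\frac1\ell,\qquad k=\left\lceil\frac{16h(1+h)}\alpha\right\rceil,\qquad J=\left\lceil\frac{\ell/2+2\log\ell}h\right\rceil.$$
Let $X$ be the union of the regular polygons $X_j=\{z:z^k=e^{jhk}\}$ for $0\le j\le J$. Then $\#X=k(J+1)$ satisfies the stated bound. Give $z\in X_j$ the weight $\mu_z=e^{4jh}|z|^{-\alpha}$.

Fix $y\in X_i$. We must show that
$$R:=e^{-4ih}\big(u(y)-u(0)\big)=\sum_{j=0}^Je^{4(j-i)h}\sum_{z\in X_j}\big(|1-y/z|^\alpha-1\big)$$
is positive. The term $z=y$ equals $-1$. In every other term, we use $|1-y/z|^\alpha-1\ge\alpha\log|1-y/z|$.

On $X_i\setminus\{y\}$, these logarithms sum to $\log k\ge0$. On $X_j$ with $j\ne i$, they sum to
$$\log\big|1-e^{(i-j)hk}\big|\ge(i-j)_+hk-2e^{-|i-j|hk}.$$
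Since $hk\to\infty$ as $\alpha\to0$, the exponential errors reduce $R$ by at most $\alpha$ in total.

We keep a second-order term from the outermost polygon. Put $r=e^{-(J-i)h}\le1$. At least $k/4$ points of $X_J$ make an angle of at least $2\pi/3$ with $y$. For these points,
$$\log|1-y/z|\ge\log(1+r/2)\ge r/3.$$
Since $e^s-1\ge s+s^2/2$ for $s\ge0$, each of them adds at least $\alpha^2r^2/18$ to the inner sum. That sum has coefficient $r^{-4}$ in $R$. Altogether,
$$R\ge-1-\alpha+\alpha kh\sum_{m=1}^ime^{-4hm}+\frac{k\alpha^2}{72}\,e^{2(J-i)h}. \tag{C.8}$$

If $ih\le\log\ell$, then $e^{2(J-i)h}\ge\ell^2/\alpha$. The last term of (C.8) is then at least $2\ell/9$, so $R>0$.

If $ih>\log\ell$, we use $\sum_{m\ge1}me^{-4hm}=1/(4\sinh^2(2h))$. The terms with $m>i$ form a fraction at most $(1+4ih)e^{-4ih}=O(\ell^{-3})$ of this sum. Hence
$$\alpha kh\sum_{m=1}^ime^{-4hm}\ge(1+1/\ell)\big(1-O(\ell^{-2})\big)>1+\alpha,$$
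and again $R>0$. $\square$

**Proof of Theorem 5.3.** Whenever $\alpha$ has order $(\log n)/n$, we have $\ell=\log n-\log\log n+O(1)$.

First take $n\alpha=8\log n-C_1\sqrt{\log n}$, with $C_1$ larger than the constant $C$ in Proposition C.1. For large $n$, we have $\alpha(n-1)<8\ell-C\sqrt\ell$. After discarding points of weight zero, that proposition gives the median property. So $\alpha\le\alpha_2(n)$ by Theorem 5.1.

Now take $n\alpha=8\log n+32\log\log n$. For large $n$,
$$8\ell+32\log\ell+C=8\log n+24\log\log n+O(1)\le\alpha(n-1).$$
The set in Proposition C.2 therefore has at most $n-1$ points. The median property fails, and Theorem 5.1 gives $\alpha>\alpha_2(n)$. $\square$
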